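# Matching Bayesian D-Optimal Designs with $k\log^* k$ Greedy Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy selection is the usual baseline for D-optimal sensor placement in Bayesian linear inverse problems. We ask how many sensors it must place to gain at least as much information as the best $k$ sensors. For a general submodular criterion, no function of $k$ is enough. For the D-optimal criterion, we prove that the worst-case number lies between $k(\log^*k-3)$ and $k(\log^*k+3)$, where $\log^*$ is the iterated logarithm. The upper bound does not depend on the forward operator, the prior, the noise level, or the number of candidates. More precisely, the worst-case shortfall after $rk$ steps is $k\log^{(r)}k+O(k)$ for $1\le r\le\log^*k$. The same analysis shows that $k$ greedy sensors always gain at least $2/3$ of the optimal information. This improves the standard guarantee $1-1/e$, and $2/3$ cannot be raised to $0.695$.

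## 1. Introduction

The data in an inverse problem often come from a few sensors chosen among many candidates. The Bayesian D-optimal criterion ranks the choices by their expected information gain. Eswar, Rao, and Saibaba [5] treat this as column subset selection for a matrix $\mathbf A$ with one column per sensor. They prove that the problem is NP-hard and develop algorithms based on the dominant right singular vectors of $\mathbf A$.

Their theory and their experiments give different pictures of the greedy method. In every comparison table, it has the highest information gain among the selection methods. Yet their structural bound [5, Theorem 3.2] often says nothing about it, because the factor $\|\mathbf V_{11}^{-1}\|_2$ in that bound is huge or infinite. Their other guarantee comes from volume maximization, and allows the greedy design to fall short of the optimum by $2\log k!$.

This paper asks for the size of that shortfall in sensors: *how many greedy sensors are worth $k$ optimal ones?* Submodularity cannot answer this. Suppose a $2\times N$ grid, whose cells in column $i$ weigh $3^{-i}$, is to be covered by rows and columns. Two rows cover everything, but the greedy method takes all $N$ columns. For the D-optimal criterion the answer is finite, and slightly superlinear in $k$.

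**Contributions and features.** Section 2 gives the background and reviews earlier work. The results are as follows.

1. **Shortfall.** After $rk$ greedy steps, the worst-case shortfall is $k\log^{(r)}k+O(k)$ (Section 3.1).
2. **Number of sensors.** The worst-case number of steps needed to reach the optimal $k$-sensor value is within $3k$ of $k\log^*k$ (Section 3.2).
3. **Equal budgets.** The worst-case approximation ratio of the greedy method lies between $2/3$ and $0.695$ (Section 4).
4. **Column interchanges.** Any $3k$ sensors that cannot be improved by one interchange are as informative as the best $k$ (Section 5).

All proofs are collected in Section 6, apart from one scalar inequality in Appendix A.

## 2. Preliminaries

### 2.1. Notation and matrix preliminaries

Write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. The columns of $\mathbf A\in\mathbb R^{n\times m}$ are $\mathbf a_j$, and $\mathbf A_U=\mathbf A(:,U)$. Logarithms are natural, $\log^{(r)}$ is the $r$-fold iterate, and
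$$\log^*k=\min\{r\ge0:\log^{(r)}k\le1\}.$$
For symmetric $\mathbf N$, the quantity $\operatorname{tr}h(\mathbf N)$ is the sum of $h$ over the eigenvalues of $\mathbf N$.

We use eigenvalue interlacing for rank-one updates, and Fiedler's inequality [6]: if $\mathbf X$ and $\mathbf Y$ are positive semidefinite, then $\det(\mathbf X+\mathbf Y)\le\prod_l(\alpha_l+\beta_l)$, where $\alpha_l$ are the eigenvalues of $\mathbf X$ in increasing order and $\beta_l$ are those of $\mathbf Y$ in decreasing order.

### 2.2. Background on D-optimal design and greedy selection

Consider a linear forward operator $\mathbf F$, a Gaussian prior with covariance $\boldsymbol\Gamma_{\rm pr}$, and independent Gaussian noise of variance $\eta^2$. Following [5], let $\mathbf A=\eta^{-1}\boldsymbol\Gamma_{\rm pr}^{1/2}\mathbf F^\top$ and
$$\phi(S)=\log\det(\mathbf I+\mathbf A_S\mathbf A_S^\top),\qquad \phi_k^{\rm opt}=\max_{|S|\le k}\phi(S).$$
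The value $\phi(S)$ is twice the expected information gain. We make no assumption on the shape or rank of $\mathbf A$.

The greedy method starts from $S_0=\emptyset$. Put $\mathbf M_i=\mathbf I+\mathbf A_{S_i}\mathbf A_{S_i}^\top$. Step $i$ adds an unselected sensor with the largest *score* $\mathbf a_j^\top\mathbf M_{i-1}^{-1}\mathbf a_j$, breaking ties arbitrarily. Denote this score by $s_i$. Then $s_1\ge s_2\ge\cdots$, and the gain is
$$g_i=\phi(S_i)-\phi(S_{i-1})=\log(1+s_i).$$
For $i>m$ we set $S_i=[m]$. The quantities we study are
$$\delta(k,q)=\sup\frac{\phi_k^{\rm opt}-\phi(S_q)}{k},\qquad K(k)=\min\{q:\delta(k,q)=0\}.$$
The supremum is over all matrices $\mathbf A$ of all sizes and all greedy runs. The zero matrix shows that $\delta\ge0$.

**Challenges and related work.** Since $\phi$ is monotone and submodular, $\phi(S_q)\ge(1-e^{-q/k})\phi_k^{\rm opt}$ [11, 13]. This is the guarantee used in the recent analyses of pivoted QR by Ipsen and Saibaba [7] and of its block version [1]. It does not reach $\phi_k^{\rm opt}$ for any $q$. Wolsey's theorem [16] bounds the number of steps needed to reach a target, but with a logarithmic factor that depends on the data and is unbounded for fixed $k$.

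Curvature improves $1-1/e$ under additional assumptions on the instance [4, 14], and the improvement disappears in the worst case. From that work we borrow the idea of retaining the term $\phi(T\cup S_i)-\phi(T)$, for an optimal set $T$, which the basic argument discards. We bound this term using the rank-one structure of each update.

The additive bound $2\log k!$ in [5] comes from Çivril and Magdon-Ismail [3]. Other algorithms have smaller additive bounds: $k\log k$ for local search [8], and $k$ for rounding a convex relaxation [12].

**Other related work.** For classical D-optimal design in dimension $n$, with repetitions allowed, Madan et al. [9] analyze greedy selection and local search. Their greedy bound contains a term $n\log\log n$, as does the analysis of Khachiyan-type algorithms in [15]. Mussmann [10] uses graded Hadamard columns to mislead the greedy method under a different criterion. Our example in Section 4 is of that kind, while Section 3 needs many nested layers. We have not found an earlier bound on $K(k)$.

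### 2.3. Pivoted QR on the augmented matrix

Let $\widehat{\mathbf A}=\begin{bmatrix}\mathbf I&\mathbf A^\top\end{bmatrix}^\top$. As observed in [5], $\phi(S)=2\log\operatorname{vol}(\widehat{\mathbf A}_S)$. The greedy method is therefore QR with column pivoting [2] applied to $\widehat{\mathbf A}$. Strong rank-revealing QR with parameter $f=1$ [17], applied to $\widehat{\mathbf A}$, stops when no single interchange increases $\phi$.

## 3. Greedy selection with additional sensors

### 3.1. Bounds on the shortfall

Call $k$ consecutive steps a *round*. Up to an additive constant, each round replaces the worst-case shortfall per sensor by its logarithm.

**Theorem 3.1.** *For $k\ge2$ and $1\le r\le\log^*k$,*
$$\log^{(r)}k-4\ \le\ \delta(k,rk)\ \le\ \log^{(r)}k+3 .$$

*Proof.* See Section 6.2.

For $r=1$, this halves the leading term of $2\log k!$ and shows that the new term is sharp. For larger $r$, submodularity alone would only divide the shortfall by $e$ in each round.

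### 3.2. Bounds on the number of sensors

Theorem 3.1 leaves a shortfall of order $k$. To remove it, we show that the greedy method cannot take many steps of small gain while it remains below the optimum.

**Proposition 3.2.** *If $\phi(S_q)<\phi_k^{\rm opt}$, then*
$$\sum_{i=1}^q\frac1{1+s_i}<k\log4 .$$

**Theorem 3.3.** *For every $k\ge1$,*
$$k(\log^*k-3)\ <\ K(k)\ \le\ k(\log^*k+3).$$

*Proofs.* See Section 6.2.

These bounds have three consequences.

- For $k\le3.8\times10^6$ we have $\log^*k\le3$, so $6k$ greedy sensors suffice. No constant multiple of $k$ suffices for all $k$.
- If every sensor has signal-to-noise ratio $\|\mathbf a_j\|_2^2\le\gamma$, then $\lceil1.39(1+\gamma)k\rceil$ sensors suffice, by Proposition 3.2.
- Suppose the task is to reach a prescribed information gain with the fewest sensors, and the minimum is $k$. The greedy method solves this problem within a factor $\log^*k+3$, without knowing $k$.

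**Computational cost.** The method can be run as pivoted Cholesky on $\mathbf I+\mathbf A^\top\mathbf A$. Once the column norms are known, $q$ steps require $q$ forward solves, $q$ adjoint solves, and $O(mq^2)$ further flops.

## 4. Greedy selection with equal budgets

We now compare $k$ greedy sensors with $k$ optimal ones.

**Theorem 4.1.** *For every $\mathbf A$ and $k$,*
$$\phi(S_k)\ge\tfrac23\,\phi_k^{\rm opt}.$$
*There are instances on which every greedy run has $\phi(S_k)<0.695\,\phi_k^{\rm opt}$.*

*Proof.* See Section 6.3.

Any matrix $\mathbf X$ of full column rank with smallest singular value at least $1$ satisfies $\mathbf X^\top\mathbf X=\mathbf I+\mathbf A^\top\mathbf A$ for some $\mathbf A$. Column-pivoted QR therefore maximizes its log-volume with relative error at most $1/3$. For every $k\ge6$, this improves the bound $(1-1/k)^k$ of [7, Theorem 4.1].

## 5. Selection with column interchanges

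Strong rank-revealing QR on $\widehat{\mathbf A}$ is considered in [5, Appendix C.2] and set aside because its bound is weaker. Measured in sensors, its worst case is asymptotically better than that of column pivoting.

**Proposition 5.1.** *Suppose that $|S|=3k$ and that no interchange of one selected and one unselected sensor increases $\phi(S)$. Then $\phi(S)\ge\phi_k^{\rm opt}$.*

*Proof.* See Section 6.4.

Thus the factor $\log^*k$ disappears when earlier choices can be revised. We make no claim about the number of interchanges needed to reach such a set.

## 6. Proofs

### 6.1. Auxiliary results

For the upper bounds on the shortfall we may assume $m\ge k$. Fix a greedy run and an optimal set $T$ with $|T|=k$. Define
$$D_i=\frac{\phi(T)-\phi(S_i)}k,\qquad \mathbf N_i(U)=\mathbf A_U^\top\mathbf M_i^{-1}\mathbf A_U .$$
For $y\ge0$, let
$$h_y(x)=\begin{cases}\log(1+y)+\dfrac{x-y}{1+y},&0\le x\le y,\\[2mm] \log(1+x),&x\ge y.\end{cases}$$
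This function is increasing and concave, and $h_y(x)\ge\log(1+x)$.

The first lemma says that, for a given decrease in the trace, $\operatorname{tr}h_y$ falls the most when a single eigenvalue is divided by $1+s_i$.

**Lemma 6.1 (One step).** *Let $s=s_i>0$, $\mathbf N=\mathbf N_{i-1}(U)$, and $\mathbf N'=\mathbf N_i(U)$. Define $\ell\ge0$ by $\operatorname{tr}\mathbf N-\operatorname{tr}\mathbf N'=\ell s$. Then*
$$\operatorname{tr}h_y(\mathbf N)-\operatorname{tr}h_y(\mathbf N')\le h_y((1+s)\ell)-h_y(\ell).$$

*Proof.* Let $\mathbf a$ be the selected column. Put $\mathbf C=\mathbf M_{i-1}^{-1/2}\mathbf A_U$ and $\mathbf v=\mathbf M_{i-1}^{-1/2}\mathbf a/\sqrt s$, a unit vector. Then
$$\mathbf N=\mathbf C^\top\mathbf C,\qquad \mathbf N'=\mathbf C^\top\Big(\mathbf I-\frac s{1+s}\mathbf v\mathbf v^\top\Big)\mathbf C .$$
If $\ell=0$ these matrices are equal, so assume $\ell>0$. They have the same kernel, and their nonzero eigenvalues interlace: $\nu_1\ge\nu_1'\ge\nu_2\ge\nu_2'\ge\cdots$. If $\boldsymbol\Pi$ is the orthogonal projector onto the range of $\mathbf C$, then
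$$\prod_j\frac{\nu_j'}{\nu_j}=1-\frac s{1+s}\|\boldsymbol\Pi\mathbf v\|_2^2\ge\frac1{1+s}.$$
Let $E$ be the union of the disjoint intervals $(\nu_j',\nu_j)$, and let $J=[\ell,(1+s)\ell]$. The trace and the product above give
$$|E|=|J|,\qquad \int_E\frac{dx}x\le\int_J\frac{dx}x .$$

The function $xh_y'(x)=\min\{x/(1+y),\,x/(1+x)\}$ is concave and vanishes at $0$. Let $\alpha x+\beta$ be the line that agrees with it at the endpoints of $J$. By concavity, $\beta\ge0$, and $\xi(x)=h_y'(x)-\alpha-\beta/x$ is nonnegative on $J$ and nonpositive elsewhere. Hence $\int_E\xi\le\int_J\xi$. Adding the integrals of $\alpha+\beta/x$ gives $\int_Eh_y'\le\int_Jh_y'$, which is the claim. ∎

We apply this lemma in two ways. The first follows the optimal sensors that have not yet been selected. Put
$$T_i=T\setminus S_i,\qquad \kappa_i=|T_i|,\qquad \tau_i=\operatorname{tr}\mathbf N_i(T_i),\qquad R_i=\phi(T\cup S_i)-\phi(T)\ge0 .$$
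Call a step *internal* if it selects a member of $T$, and *external* otherwise.

**Lemma 6.2.** *Suppose $D_q>0$. For $0\le i\le q$, the mean scores $\mu_i=\tau_i/\kappa_i$ are well defined, positive, and nonincreasing. Moreover, $\mu_i\le s_{i+1}$ and*
$$kD_i+R_i\le\kappa_i\log(1+\mu_i)\le\min\{\tau_i,\ kg_{i+1}\}.\tag{6.1}$$
*If step $i\le q$ is external and $\lambda_i=(\tau_{i-1}-\tau_i)/s_i$, then*
$$R_i-R_{i-1}\ge\log\frac{1+\lambda_i}{\lambda_i+(1+s_i)^{-1}} .\tag{6.2}$$

*Proof.* We have
$$0<kD_i+R_i=\phi(T\cup S_i)-\phi(S_i)=\operatorname{tr}h_0(\mathbf N_i(T_i)).$$
Thus $\kappa_i$ and $\tau_i$ are positive. The greedy rule gives $\mu_i\le s_{i+1}$, and Jensen's inequality gives (6.1). Scores never increase, and an internal step removes a largest score, so $\mu_i$ is nonincreasing. For (6.2), apply Lemma 6.1 with $y=0$ and $U=T_i=T_{i-1}$, and use $k(D_{i-1}-D_i)=\log(1+s_i)$. ∎

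The second application follows all of $T$ through one round.

**Lemma 6.3 (One round).** *Let $q=p+k\le m$ and suppose that $t:=s_q\ge1$. Put $t_i=\operatorname{tr}\mathbf N_i(T)/k$ and $\ell_i=k(t_{i-1}-t_i)/s_i$. Then $t_q\le t$ and $0\le\ell_i\le k$ for $p<i\le q$. Moreover,*
$$\frac1{k^2}\sum_{j=1}^kj\,\ell_{p+j}\le1-\frac{t_q}t+\frac1k\sum_{j=1}^k\log\frac{s_{p+j}}t,\tag{6.3}$$
*and, for every $y\ge0$,*
$$\phi(T)-\phi(S_p)\le kh_y(t_q)+\sum_{i=p+1}^q\big[h_y((1+s_i)\ell_i)-h_y(\ell_i)\big].\tag{6.4}$$

*Proof.* Let $i\le q$. A diagonal entry of $\mathbf N_{i-1}(T)$ is at most $s_i$ if its sensor is unselected. It is less than $1\le s_i$ if its sensor is selected. Hence $t_{i-1}\le s_i$, which gives the first assertions.

Since $s_i\ge\max\{t,t_{i-1}\}$, for $p<j\le q$ we obtain
$$\frac1k\sum_{i=j}^q\ell_i\le\int_{t_q}^{s_j}\frac{dx}{\max\{t,x\}}=1-\frac{t_q}t+\log\frac{s_j}t .$$
Averaging over $j$ gives (6.3). Next,
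$$\phi(T)\le\log\det(\mathbf M_p+\mathbf A_T\mathbf A_T^\top)\le\phi(S_p)+\operatorname{tr}h_y(\mathbf N_p(T)).$$
Apply Lemma 6.1 to each step of the round, and then Jensen's inequality to $\operatorname{tr}h_y(\mathbf N_q(T))$. This gives (6.4). ∎

### 6.2. Proofs of Section 3

Write $L_r=\log^{(r)}k$, with $L_0=k$.

**Proof of the upper bound in Theorem 3.1.** Let $q=p+k$, and let $G=D_p-D_q$ be the mean gain in the round. We claim that
$$D_q\le1+\log(1+k),\qquad\text{and}\qquad D_q\le2+\log\big(G+\tfrac53\big)\ \text{ if }k\ge3.\tag{6.5}$$
Both bounds hold if $D_q\le\log2$. Otherwise (6.1) gives $s_q\ge s_{q+1}>1$, and we apply Lemma 6.3 with $y=t$. We have
$$h_t(t_q)\le h_t(t)\le h_t(0)+1\le h_t(\ell_i)+1$$
and
$$h_t((1+s_i)\ell_i)\le\log\big(1+\max\{t,(1+s_i)\ell_i\}\big)\le g_i+\log(1+\ell_i).$$
Therefore (6.4) yields
$$D_q\le1+\frac1k\sum_{j=1}^k\log(1+\ell_{p+j}).$$
The first claim follows from $\ell_i\le k$. For the second, the right side of (6.3) is at most $1+G$. The arithmetic-geometric mean inequality then gives
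$$\Big(k!\prod_{j=1}^k(1+\ell_{p+j})\Big)^{1/k}\le\frac1k\sum_{j=1}^kj(1+\ell_{p+j})\le\frac{k+1}2+k(1+G)\le k\big(G+\tfrac53\big).$$
Since $k!\ge(k/e)^k$, this proves (6.5).

Now use induction on $r$. The first bound gives $D_k\le L_1+3$. Suppose that $D_{rk}\le L_r+3$ with $r<\log^*k$, so that $L_r>1$ and $k\ge3$. If $D_{(r+1)k}>L_{r+1}+3$, then $G<L_r$ in round $r+1$. The second bound then gives
$$D_{(r+1)k}\le2+\log\big(\tfrac83L_r\big)<L_{r+1}+3,$$
a contradiction. ∎

The lower bound uses $r$ families of sensors, each of which occupies the greedy method for one round. A Kronecker structure keeps the later families unattractive until their turn.

**Lemma 6.4.** *Let $k_1,\dots,k_r$ be positive integers with $k_j>k_{j+1}2^{k_{j+1}}$ for $j<r$. Let $d$ be a positive multiple of $k_1\cdots k_r$, and put $\theta=k_r/5$. There is a matrix $\mathbf A\in\mathbb R^{d\times(r+1)d}$ for which every greedy run satisfies*
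$$\phi_d^{\rm opt}-\phi(S_{rd})>d\log\theta,\qquad s_{rd+1}=\theta.$$

*Proof.* Identify $\mathbb R^d$ with $\mathbb R^{k_1}\otimes\cdots\otimes\mathbb R^{k_r}\otimes\mathbb R^{d/(k_1\cdots k_r)}$. Let $\mathbf H_j$ be the Hartley matrix of order $k_j$, with entries $k_j^{-1/2}(\cos+\sin)(2\pi ab/k_j)$. It is orthogonal, and its squared entries are at most $2/k_j$. Put
$$\beta_{j,b}=2^bk_j/4\quad(1\le b\le k_j),\qquad \boldsymbol\Delta_j=\operatorname{diag}(1+\beta_{j,1},\dots,1+\beta_{j,k_j}),$$
and define
$$\begin{aligned}\boldsymbol\Gamma_j&=\theta\,\mathbf I\otimes\cdots\otimes\mathbf I\otimes\boldsymbol\Delta_{j+1}\otimes\cdots\otimes\boldsymbol\Delta_r\otimes\mathbf I,&&0\le j\le r,\\ \mathbf Q_j&=\mathbf H_1\otimes\cdots\otimes\mathbf H_{j-1}\otimes\mathbf I\otimes\cdots\otimes\mathbf I,&&1\le j\le r+1.\end{aligned}$$

*The sensors.* Take prior covariance $\boldsymbol\Gamma_0$ and unit noise. A sensor is a vector $\mathbf x$, and its column in $\mathbf A$ is $\boldsymbol\Gamma_0^{1/2}\mathbf x$. Its score is $\mathbf x^\top\boldsymbol\Gamma\mathbf x$, where $\boldsymbol\Gamma$ is the current posterior covariance.

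For $j\le r$, family $j$ has one sensor for each column $\mathbf v$ of $\mathbf Q_j$. If the $j$th factor of $\mathbf v$ is the coordinate vector $\mathbf e_b$, the sensor has *level* $b$ and equals
$$\mathbf x=\big(\beta_{j,b}/\mathbf v^\top\boldsymbol\Gamma_{j-1}\mathbf v\big)^{1/2}\,\mathbf v .$$
Family $r+1$ consists of the unscaled columns of $\mathbf Q_{r+1}$.

*Selecting one family.* The columns of $\mathbf Q_j$ are orthonormal eigenvectors of $\boldsymbol\Gamma_{j-1}$. Starting from this covariance, selecting a sensor of family $j$ and level $b$ divides the corresponding eigenvalue by $1+\beta_{j,b}$. Each unselected member of the family, of level $b'$, keeps its score $\beta_{j,b'}$. Selecting the whole family produces $\boldsymbol\Gamma_j$.

Suppose part of family $j$ has been selected, and let $b$ be the highest level that remains. Let $\mathbf E_l$ have $\mathbf e_l\mathbf e_l^\top$ in the $j$th factor and identities elsewhere. Then
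$$\boldsymbol\Gamma\preceq\boldsymbol\Gamma_j\Big(\mathbf I+\sum_{l\le b}\beta_{j,l}\mathbf E_l\Big).$$
A sensor $\mathbf x$ of a later family is a Kronecker product whose $j$th factor is a column of $\mathbf H_j$. Hence
$$\mathbf x^\top\boldsymbol\Gamma\mathbf x\le\Big(1+\frac2{k_j}\sum_{l\le b}\beta_{j,l}\Big)\mathbf x^\top\boldsymbol\Gamma_j\mathbf x=2^b\,\mathbf x^\top\boldsymbol\Gamma_j\mathbf x.\tag{6.6}$$

*The greedy order.* We claim that $\mathbf x^\top\boldsymbol\Gamma_j\mathbf x<k_j/4$ for every sensor in a family later than $j$. For $j=r$ the left side is $\theta$, so the claim holds. Suppose it holds for some $j\ge2$. Apply (6.6) with $\boldsymbol\Gamma=\boldsymbol\Gamma_{j-1}$ and $b=k_j$. Together with the definition of family $j$, this shows that every sensor in families $j,\dots,r+1$ satisfies
$$\mathbf x^\top\boldsymbol\Gamma_{j-1}\mathbf x\le2^{k_j}k_j/4<k_{j-1}/4 .$$
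The claim follows by downward induction.

The right side of (6.6) is therefore strictly less than $\beta_{j,b}$, and every greedy run exhausts families $1,\dots,r$ in order. The covariance is then $\theta\mathbf I$, so $s_{rd+1}=\theta$ and
$$\phi(S_{rd})=\log\det\boldsymbol\Gamma_0-d\log\theta.$$
Family $r+1$ has $d$ sensors and value $\log\det(\mathbf I+\boldsymbol\Gamma_0)>\log\det\boldsymbol\Gamma_0$. ∎

All comparisons between families are strict. Stacking a small multiple of the identity below $\mathbf A$ therefore preserves their order, so the lower bounds also hold for matrices with full column rank and $m<n$.

**Proof of the lower bound in Theorem 3.1.** Since $\delta\ge0$, we may assume $L_r\ge4$. For $r=1$, take $k_1=d=k$ in Lemma 6.4, which gives $\delta(k,k)\ge L_1-\log5$.

For $r\ge2$, we have $L_{r-1}>54$. Set
$$k_r=\lfloor L_{r-1}/5\rfloor\ge L_{r-1}/6,\qquad k_j=3^{k_{j+1}}\quad(j<r).$$
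Lemma 6.4 applies because $3^x>x2^x$ for positive integers $x$. If $k_{j+1}\le L_j/5$, then $k_j\le L_{j-1}^{1/4}\le L_{j-1}/5$. Downward induction gives $k_1\le k^{1/4}$. Since $k_{j+1}^2\le k_j$, we also have $k_1\cdots k_r\le k_1^2\le\sqrt k$. We can thus choose $d$ with $k-\sqrt k<d\le k$.

Each of the $r(k-d)$ steps after step $rd$ gains at most $\log(1+\theta)$. Therefore
$$\delta(k,rk)\ge\log\theta-\frac{(r+1)\log(1+\theta)}{\sqrt k}\ge L_r-\log30-\frac{(\log k)^2}{\sqrt k}>L_r-4 .$$
Here we used $\log k\ge L_r+r-1>r+1$ and $k>e^{54}$. ∎

**Proof of Proposition 3.2.** For $i\le q$, put $z_i=R_i/\tau_i$. By (6.1), $0\le z_i<1$. Let
$$\Theta(z)=2\log(2-\sqrt z),\qquad\text{so that}\qquad \Theta'(z)=-\frac1{2\sqrt z-z}.$$
The potential $\kappa_i\Theta(z_i)$ starts at $k\log4$ and is positive at $i=q$. It suffices to show that step $i$ lowers it by at least $\varepsilon=1/(1+s_i)$. Write $\kappa=\kappa_{i-1}$.

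For an external step, (6.2) and $\log x\ge1-1/x$ give $R_i-R_{i-1}\ge s_i\varepsilon/(1+\lambda_i)$. In particular, $z_i>0$. Moreover,
$$\tau_{i-1}(z_i-z_{i-1})=R_i-R_{i-1}+z_i\lambda_is_i\ge s_i\varepsilon\Big(\frac1{1+\lambda_i}+z_i\lambda_i\Big)\ge s_i\varepsilon\,(2\sqrt{z_i}-z_i).$$
Now $\tau_{i-1}\le\kappa s_i$, and $2\sqrt z-z$ increases on $[0,1]$. Hence $\Theta(z_{i-1})-\Theta(z_i)\ge\varepsilon/\kappa$, as required.

For an internal step, $\kappa_i=\kappa-1\ge1$, $R_i=R_{i-1}$, and $\mu_i\le\mu_{i-1}$. Thus $z_i\ge c/(\kappa-1)$, where $c=\kappa z_{i-1}$. For $x\in[\kappa-1,\kappa]$ and $w=2-\sqrt{c/x}$,
$$\frac d{dx}\big[x\,\Theta(c/x)\big]=2\log w+\frac2w-1\ge1 .$$
The potential therefore falls by at least $1\ge\varepsilon$. ∎

**Proof of Theorem 3.3.** The lower bound is trivial if $\log^*k\le3$. Otherwise, $r=\log^*k-3$ satisfies $L_r>e^e>4$, so $\delta(k,rk)>0$ by Theorem 3.1.

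For the upper bound, note that $K(1)=1$. Let $k\ge2$ and $p=k\log^*k$, and suppose that $D_{p+3k}>0$. We first check that $D_p<2.2$. For $k=2$, this follows from (6.5). For $k\ge3$, Theorem 3.1 gives $D_{p-k}\le e+3$. By (6.1), each step multiplies $D_i$ by at most $1-1/k$, so $D_p\le(e+3)/e<2.2$.

The next $3k$ gains therefore sum to less than $2.2k$. By convexity,
$$\sum_{i=p+1}^{p+3k}\frac1{1+s_i}=\sum_{i=p+1}^{p+3k}e^{-g_i}\ge3k\,e^{-2.2/3}>1.44k>k\log4 .$$
This contradicts Proposition 3.2. ∎

### 6.3. Proofs of Section 4

**Proof of Theorem 4.1.** For the guarantee, assume $D_k>0$. We must show that $kD_k\le\frac12\phi(S_k)$.

*Case 1: $s_k<1$.* Use Lemma 6.2 with $q=k$. Put $\mu=\mu_k<1$ and $\Lambda=\log(1+\mu)$, and set $\lambda_i=0$ for internal steps. Exactly $\kappa_k$ of the first $k$ steps are external, and $s_i\ge\mu$ for $i\le k$. Hence (6.1) and (6.2) give
$$kD_k\le\kappa_k\Lambda-R_k\le\sum_{i=1}^k\log\frac{1+(1+\mu)\lambda_i}{1+\lambda_i}.$$
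For $\lambda,c\ge0$ and $z=\mu\lambda/\Lambda$,
$$\log\frac{1+(1+\mu)\lambda}{1+\lambda}=\int_1^{1+\mu}\frac{v\lambda}{1+v\lambda}\,\frac{dv}v\le\frac{\Lambda z}{1+z}\le\Lambda(1-\sqrt c)^2+c\mu\lambda .$$
The first inequality is Jensen's, and the second is $2\sqrt c\le(1+z)^{-1}+c(1+z)$. Take $c=i/(4k)$ for step $i$. The function $(1-\sqrt x/2)^2$ decreases on $[0,1]$ and has integral $11/24$, so
$$kD_k\le\frac{11}{24}k\Lambda+\frac\mu4\sum_{i=1}^k\frac ik\lambda_i.\tag{6.7}$$

Both kinds of step satisfy $\lambda_i\le k(1-\mu_i/\mu_{i-1})\le k\log(\mu_{i-1}/\mu_i)$. Summation by parts gives
$$\sum_{i=1}^k\frac ik\lambda_i\le\sum_{i=1}^k\log\frac{\mu_{i-1}}\mu\le\sum_{i=1}^k\log\frac{s_i}\mu .$$
By convexity of $\log(1+e^v)$,
$$g_i\ge\Lambda+\frac\mu{1+\mu}\log\frac{s_i}\mu\ge\Lambda+\frac\mu2\log\frac{s_i}\mu.$$
Thus $\phi(S_k)\ge k\Lambda+\frac\mu2\sum_i\frac ik\lambda_i$, which is at least twice the right side of (6.7).

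*Case 2: $t=s_k\ge1$.* Use Lemma 6.3 with $p=0$ and $y=2t-1$. Put $u=1/t$ and $h=h_y$, so that $h(z)=h(0)+uz/2$ on $[0,y]$. For $s\ge t$, $\ell\ge0$, $x\in[0,1]$, and $w=(x+u)/2$, we claim that
$$h(0)+h((1+s)\ell)-h(\ell)\le\log\frac{1+s}w-1+\frac w{1+s}+\frac{x\ell}2+\int_y^\infty\Big(\frac1{v(1+v)}-\frac x2\Big)_+dv.\tag{6.8}$$
Indeed, $(1+s)/w\ge2t=1+y$. The tangent to $h$ at $(1+s)/w-1$ therefore gives
$$h((1+s)\ell)\le\log\frac{1+s}w-1+\frac w{1+s}+w\ell .$$
For $\ell\le y$, this proves (6.8) even without the integral. For $\ell>y$, the derivative in $\ell$ of the left side of (6.8) is at most $1/(\ell(1+\ell))$. Integrating from $y$ proves the claim.

Let $s(x)=s_i$ and $\ell(x)=\ell_i$ on $((i-1)/k,\,i/k]$, and put $\varepsilon(x)=1/(1+s(x))$. Since $\log s=\log(1+s)+\log(1-\varepsilon)$, inequality (6.3) gives
$$\int_0^1x\ell(x)\,dx\le1-ut_k+\log u+\frac{\phi(S_k)}k+\int_0^1\log(1-\varepsilon(x))\,dx .$$
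Integrate (6.8) over $x$ and insert the result into (6.4), using $h(t_k)=h(0)+ut_k/2$. The terms in $t_k$ cancel. We bound the remaining terms with
$$\int_0^1\Big(a-\frac x2\Big)_+dx\le a^2\quad(a\ge0),\qquad (x+u)\varepsilon+\log(1-\varepsilon)\le b-\log(1+b),$$
where $b=(x+u-1)_+$. The second inequality follows by maximizing over $\varepsilon\in[0,1)$. The result is
$$\frac{\phi(T)-\frac32\phi(S_k)}k\le\mathcal E(u),$$
where
$$\mathcal E(u)=\log2-\frac12+\frac{\log u}2-\int_0^1\log(x+u)\,dx+\frac12\int_0^u\big(b-\log(1+b)\big)\,db+\int_{2/u-1}^\infty\frac{dv}{v^2(1+v)^2}.$$
Appendix A shows that $\mathcal E<0$ on $(0,1]$. This proves the guarantee.

*The example.* Let $k$ be a power of two, and let $\mathbf H$ be orthogonal with entries $\pm k^{-1/2}$. Put $c=16\log16$ and
$$\sigma_i=\frac c{(1+3(i-1)/k)^2}\quad(1\le i\le k+1),\qquad \ell_i=k\Big(1-\frac{\sigma_{i+1}}{\sigma_i}\Big)\quad(1\le i\le k).$$
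Take the $k\times2k$ matrix
$$\mathbf A=\begin{bmatrix}\operatorname{diag}(\sigma_i)^{1/2}&\ \operatorname{diag}\big((1+\sigma_i)\ell_i\big)^{1/2}\,\mathbf H\end{bmatrix},$$
and let $T$ index the second block. After columns $1,\dots,i-1$ have been selected, each member of $T$ has score
$$\frac1k\sum_{j=1}^k\ell_j+\frac1k\sum_{j=i}^k\sigma_j\ell_j<\log\frac{\sigma_1}{\sigma_{k+1}}+\sigma_i-\sigma_{k+1}=\sigma_i .$$
The greedy method therefore selects the first block, in order.

Write $v=1+3x$. As $k\to\infty$ with $i/k\to x$, we have $\sigma_i\to c/v^2$ and $\ell_i\to6/v$ uniformly. Over $x\in[0,1]$, the integrals of $\log v$, $v^2$, and $v^3$ are $\frac43\log4-1$, $7$, and $85/4$. Hence
$$\lim\frac{\phi(S_k)}k=\int_0^1\log\Big(1+\frac c{v^2}\Big)dx\le\int_0^1\Big(\log\frac c{v^2}+\frac{v^2}c\Big)dx<2.254 .$$
Using $\log(1+z)\ge z/(1+z)$ and $v^3+6v^2+6c<427$, we also have
$$\lim\frac{\phi(T)-\phi(S_k)}k=\int_0^1\log\Big(\frac6v+\frac{v^2}{v^2+c}\Big)dx\ge\int_0^1\Big(\log\frac6v+\frac{v^3}{427}\Big)dx>0.993 .$$
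For large $k$, the ratio $\phi(S_k)/\phi(T)$ is below $2.254/3.247<0.695$. ∎

### 6.4. Proofs of Section 5

**Proof of Proposition 5.1.** Let $T$ be an optimal set of size $k$. Put $T'=T\setminus S$, and assume $\kappa=|T'|\ge1$, since otherwise there is nothing to prove. As $|S\setminus T|=2k+\kappa$, we can choose $S'\subseteq S\setminus T$ with $|S'|=3\kappa$. Let $\mathbf M=\mathbf I+\mathbf A_S\mathbf A_S^\top$ and
$$\mathbf X=\mathbf M^{-1/2}\mathbf A_{S'}\mathbf A_{S'}^\top\mathbf M^{-1/2},\qquad \mathbf Y=\mathbf M^{-1/2}\mathbf A_{T'}\mathbf A_{T'}^\top\mathbf M^{-1/2}.$$
By monotonicity, $\phi(T)-\phi(S)\le\log\det(\mathbf I-\mathbf X+\mathbf Y)$.

Let $j\in T'$ maximize $s=\mathbf a_j^\top\mathbf M^{-1}\mathbf a_j$. Interchanging $j$ with $i\in S'$ multiplies $\det\mathbf M$ by
$$(1-\mathbf a_i^\top\mathbf M^{-1}\mathbf a_i)(1+s)+(\mathbf a_i^\top\mathbf M^{-1}\mathbf a_j)^2\le1 .$$
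Thus $\operatorname{tr}\mathbf X\ge3\kappa s/(1+s)$, while $\operatorname{tr}\mathbf Y\le\kappa s$. If $s\le2$, then
$$\log\det(\mathbf I-\mathbf X+\mathbf Y)\le\operatorname{tr}(\mathbf Y-\mathbf X)\le0.$$

If $s>2$, let $x_l$ and $y_l$ be the eigenvalues of $\mathbf X$ and $\mathbf Y$ in decreasing order, padded with zeros. Then $0\le x_l<1$ and $\sum_{l\le3\kappa}(1-x_l)\le3\kappa/(1+s)$. Fiedler's inequality and the arithmetic-geometric mean inequality give
$$\det(\mathbf I-\mathbf X+\mathbf Y)\le\prod_{l\le\kappa}(1+y_l)\prod_{\kappa<l\le3\kappa}(1-x_l)\le(1+s)^\kappa\Big(\frac3{2(1+s)}\Big)^{2\kappa}<1 .\qquad∎$$

## 7. Conclusions

In the worst case, matching the best $k$ sensors takes $k\log^*k+O(k)$ greedy sensors. At equal budgets, the greedy method loses at most one third of the information. These guarantees apply even when the singular vector bound of [5] is vacuous. The examples that force many rounds need enormous values of $k$ and of the signal-to-noise ratio, so they mark the limit of the theory and should not be read as typical behavior.

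Three questions remain. First, where in $[2/3,\,0.695]$ is the exact ratio at equal budgets? Second, what is the best constant in Proposition 3.2? Third, how do the bounds change when each sensor returns several measurements, as in [1]?

## Appendix A. A scalar inequality

We show that $\mathcal E(u)<0$ for $0<u\le1$. Substituting $b=1/(1+v)$ turns the last integral in $\mathcal E$ into $\int_0^{u/2}b^2(1-b)^{-2}\,db$. This integral and $\int_0^u(b-\log(1+b))\,db$ have convex integrands that vanish at $0$. Each is therefore at most $u^2$ times its value at $u=1$, and both of those values equal $\frac32-2\log2<0.114$. The last two terms of $\mathcal E$ thus total at most $0.18u^2$.

Next,
$$\frac{\log u}2-\int_0^1\log(x+u)\,dx=1-\Big(u+\frac12\Big)\log\Big(1+\frac1u\Big)-\frac12\log(1+u).$$
With $z=1/(2u+1)$, we have $(u+\frac12)\log(1+\frac1u)=z^{-1}\operatorname{artanh}z\ge1+z^2/3$. Hence $\mathcal E\le V-W$, where
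$$V(u)=\log2-\frac12-\frac12\log(1+u)+0.18u^2,\qquad W(u)=\frac1{3(2u+1)^2}.$$
The function $V$ is convex and $W$ is decreasing, so evaluation at the endpoints gives the following bounds.

| Interval | $[0,\,0.15]$ | $[0.15,\,0.3]$ | $[0.3,\,0.5]$ | $[0.5,\,1]$ |
|---|---|---|---|---|
| Upper bound on $V$ | 0.194 | 0.128 | 0.079 | 0.036 |
| Lower bound on $W$ | 0.197 | 0.130 | 0.083 | 0.037 |

Thus $V<W$ throughout $[0,1]$. ∎
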